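# The Cost of Off-Equilibrium Budget Balance in Smooth Demand-and-Price Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many mechanisms for social utility maximization ask each agent for a demand and some prices, grant feasible demands, and add rebates to balance the budget. We show that avoiding deficits off equilibrium has a cost at equilibrium: part of the resource must belong to nobody.

We consider irredundant linear inequality constraints and a class of *regular* mechanisms. These grant feasible demands, ration monotonically, keep one smooth tax account per constraint, have the Karush–Kuhn–Tucker (KKT) messages as equilibria, and have no inefficient local equilibria. Suppose each account must balance at the KKT messages and avoid deficit at feasible demands. Then individual rationality relative to given entitlements is possible only if every constraint has at least three agents and leaves a certain capacity unassigned. This capacity is the inverse of an anisotropic Cheeger constant, and any larger amount suffices. For $n$ users of one link it is a fraction $(1+o(1))/(n\log n)$ of the link. Rebates built from the coupon collector problem attain this rate with exact balance at all feasible demands.

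## 1 Introduction

Nash implementation in networks is usually justified by learning. Agents send messages repeatedly, and the contract is executed before they reach equilibrium. Its behavior off equilibrium therefore matters (Van Essen and Walker, 2018).

Kakhbod and Teneketzis (2012) balance the budget of a unicast mechanism at all feasible demands. Sinha and Anastasopoulos (2015), referred to below as SA, also keep the allocation feasible at every message. Their off-equilibrium rebates need nonnegative constraint coefficients and five agents on each constraint. SA regard budget balance as something that can generally be added afterwards by algebra. Later distributed mechanisms settle for weak balance at equilibrium (Heydaribeni and Anastasopoulos, 2019).

Rebates, however, change who pays what at equilibrium. We ask **which entitlements can still be honored once the budget is protected off equilibrium.** Can each of $n$ users be promised the utility of a $1/n$ share of a link? Can buyers and sellers be promised that they will not lose by trading? For mechanisms of the SA type, both answers are no, and we determine how much has to be given up.

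The closest earlier work is the following.

- Walrasian allocations, which honor fully assigned entitlements, are Nash implementable by mechanisms outside our class (Hurwicz, 1979a; Tian, 1992).
- Dutta, Sen and Vohra (1995) and Saijo, Tatamitani and Yamato (1996) study price–quantity mechanisms with truthful equilibria, without smoothness. Our argument is a differential form of their observation that, when quantities fail to add up, any agent may be the deviator.
- Smoothness is known to obstruct balanced implementation with two agents (Hurwicz, 1979b) and with very small message spaces (Reichelstein and Reiter, 1988). Our obstruction holds for every number of agents.
- The conflict between balance and participation recalls Myerson and Satterthwaite (1983). In the Bayesian setting equal ownership can remove it (Cramton, Gibbons and Klemperer, 1987). Here no complete assignment of ownership does.

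Our contributions concern the regular mechanisms defined in Section 3, under the assumptions of Section 2.

- We give a criterion for guaranteeing entitlements without a deficit at feasible demands. It allows coefficients of any sign and is exact apart from the case of equality (Theorem 5.5).
- We find the sharp asymptotic cost for a shared link and for a two-sided market, and attain it with exact balance at feasible demands (Theorem 5.8).
- For nonnegative coefficients, we show that the goals of SA need exactly three agents per constraint rather than five (Theorem 5.8).
- On a constraint shared by all agents, we show that deficits at infeasible demands cannot also be avoided, if the mechanism is smooth on that side too (Theorem 5.9).

Section 2 states the problem and Section 3 describes the mechanisms. Sections 4 and 5 contain the equilibrium and off-equilibrium results. Section 6 discusses generalizations.

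## 2 Motivation and Centralized Problem

### 2.1 Two allocation problems

**A shared link.** There are $n$ users with rates $x_i\in(0,c)$ and one constraint $\sum_i x_i\le c$. User $i$ holds a contract for rate $\omega_i$ and accepts a mechanism only if it leaves him as well off. The operator wants to know how large $\sum_i\omega_i$ can be.

**A two-sided market.** There are $n/2$ buyers and $n/2$ sellers, each trading $x_i\in(0,1)$. Purchases may exceed sales by at most a free stock $c\in[0,n/2)$. The operator wants the smallest stock for which nobody loses by participating.

### 2.2 General centralized problem

For agents $\mathcal N=\{1,\dots,N\}$ and a finite set of constraints $\mathcal L$, the problem is
$$\max_{x\in\mathcal C}\ \sum_{i} v_i(x_i),\qquad \mathcal C=\{x\in\mathbb R^N_+ : A_l^\top x\le c_l\ \ \forall\, l\in\mathcal L\}.\tag{CP}$$
Let $\mathcal N^l=\{i:A_{li}\ne0\}$, $N^l=|\mathcal N^l|$ and $\mathcal L_i=\{l:A_{li}\neq 0\}$. An *entitlement* is a point $\omega\in\mathcal C$. Its *reserve* on constraint $l$ is
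$$r_l=c_l-A_l^\top\omega .$$

### 2.3 Assumptions

- **(A1)** Agent $i$ has utility $v_i(x_i)-t_i$, where $t_i$ is his tax and $v_i:\mathbb R_+\to\mathbb R$ is strictly concave and $C^2$.
- **(A2)** The solution $x^\star$ lies in a known box $X=\prod_i(d_i,D_i)$, with $0\le d_i<D_i<\infty$.
- **(A3)** Each constraint has $N^l\ge2$. At some point of $X$ it is tight and all other constraints are slack.

An *environment* is any profile of valuations satisfying (A1) and (A2). Assumption (A3) excludes redundant and equality constraints.

### 2.4 KKT conditions

A point $x\in X\cap\mathcal C$ solves (CP) if and only if there are multipliers $\lambda_l\ge0$ with
$$\lambda_l(c_l-A_l^\top x)=0\quad\forall\, l,\qquad v_i'(x_i)=\sum_l A_{li}\lambda_l\quad\forall\, i.$$

### 2.5 The Cheeger radius of a constraint

When a constraint $l$ is fixed, we drop its index and label its agents $1,\dots,n$, where $n=N^l$. A demand $y\in X$ produces *loads* $z_i=A_{li}y_i$ and *slack* $s=c-\sum_i z_i$. Let $Z$ be the box of possible loads, and put
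$$\alpha_i=\inf_Z z_i,\qquad \sigma=c-\sum_i\alpha_i>0,\qquad H=\{z\in\mathbb R^n:s=0\}.$$

Let $F\subset H$ consist of the loads of those $y\in X$ at which $l$ is tight and all other constraints are slack. It is bounded, convex and open in $H$. By (A3), its closure $\bar F$ contains the load of every $y\in X\cap\mathcal C$ with $s=0$.

A map $g:F\to\mathbb R^n$ with constant coordinate sum is, up to a constant, a vector field tangent to $H$. Its divergence is
$$\operatorname{div}g=\sum_i(\partial_i-\partial_n)g_i.\tag{1}$$

For a compact region $S\subset H$ with Lipschitz boundary, let $|S|$ be its volume and $\nu$ its outer unit normal within $H$. Define
$$\operatorname{Per}(S)=\int_{\partial S}\max_i(-\nu_i),\qquad \rho_l=\sup_{S\subset F}\frac{|S|}{\operatorname{Per}(S)}>0 .$$
The integrand is the support function of $W=\frac1n\mathbf 1-\Delta$, where $\Delta$ is the probability simplex. Thus $1/\rho_l$ is an anisotropic Cheeger constant (see Kawohl and Novaga, 2008).

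For convex $S$, $\operatorname{Per}(S)$ is $n-1$ times the mixed volume $V(S,\dots,S,W)$. It is therefore monotone under inclusion of convex sets (Schneider, 2014, Section 5.1). If $K$ is a translate of $aW$, then
$$\operatorname{Per}(K)=(n-1)|K|/a.\tag{2}$$

## 3 Mechanism

As in SA, agent $i$ sends a demand $y_i\in(d_i,D_i)$ and a price $p_i^l\ge0$ for each $l\in\mathcal L_i$. A message profile is *truthful* for an environment if $y=x^\star$ and $p_i^l=\lambda_l$ for some KKT multipliers. A *local equilibrium* is a profile at which no agent gains from a sufficiently small deviation. Every Nash equilibrium (NE) is one.

A mechanism is **regular** if it has the following properties.

- **(M1)** The allocation $x(y)$ lies in $\mathcal C$ and equals $y$ when $y\in\mathcal C$. Each $x_i$ is nondecreasing in $y_i$.
- **(M2)** Taxes have the form $t_i=\sum_{l\in\mathcal L_i}t_i^l$. At feasible demands, $t_i^l$ agrees with a $C^1$ function of the loads and prices on $l$, and vanishes when all these prices are zero.
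- **(M3)** In every environment, every truthful profile is an NE.
- **(M4)** In every environment, every local equilibrium has allocation $x^\star$.

Write $T^l=\sum_{i\in\mathcal N^l}t_i^l$. The mechanism is **solvent** if each $T^l$ is nonnegative at feasible demands and zero at truthful profiles. It is **balanced** if each $T^l$ is zero at all feasible demands. It **guarantees** $\omega$ if $v_i(x_i)-t_i\ge v_i(\omega_i)$ at all truthful profiles. Ordinary individual rationality is the case $\omega=0$.

The mechanism of SA with its off-equilibrium rebates, restricted to demands in $X$, is regular and balanced. Property (M4) holds because the deviations in their proofs can be taken arbitrarily small.

We now describe the family of mechanisms used for our positive results. It requires $N^l\ge3$ for all $l$.

### 3.1 Allocation

The allocation $x(y)$ is the Euclidean projection of $y$ onto $\mathcal C$. It satisfies (M1), since the projection is a monotone operator.

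### 3.2 Taxes

Fix a constraint. Call polynomials $G_1,\dots,G_n,Q$ in $z$ *admissible* if

- $G_i$ does not depend on $z_i$;
- $G_i\ge0$ and $\sum_iG_i=r$ on $\bar F$;
- $Q>0$ on $Z\cap\{s>0\}$.

Put $\tau_i=A_{li}(x_i-\omega_i)-G_i(z)$ and $s^\pm=\max(\pm s,0)$. With indices taken modulo $n$, the taxes are
$$\begin{aligned}
t_1^l&=p_2\tau_1+(p_1-p_2-s^-)^2-(p_2-p_3)^2+p_1(s^+)^2Q,\\
t_i^l&=p_1\tau_i+(p_i-p_{i+1})^2-(p_{i+1}-p_{i+2})^2+\mathbb 1_{\{i=3\}}(p_1-p_2)\tau_1\qquad(i\ne1).
\end{aligned}\tag{3}$$
Charging each agent a price set by others goes back to Hurwicz (1979a) and Walker (1981). Raising the target price under excess demand follows Kakhbod and Teneketzis (2012), and the squared slack follows SA. The new ingredient is the choice of rebates $G_i$, made in Section 5.

## 4 Equilibrium Results

Throughout this section the polynomials are admissible. We first characterize the prices at a local equilibrium, and then prove existence, efficiency and the guarantee.

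**Lemma 4.1 (Feasibility, Equal Prices, Slackness).** *At a local equilibrium $y\in\mathcal C$. On each constraint all agents quote the same price $p^l$, and $p^ls_l=0$.*

*Proof.* For $i\ne1$, the tax depends on $p_i$ only through $(p_i-p_{i+1})^2$. Hence $p_2=\dots=p_n=p_1$. The derivative of $t_1^l$ in $p_1$ is then $(s^+)^2Q-2s^-$. It must be nonnegative, so $s\ge0$. If $p_1>0$ it must vanish, so $s=0$. ∎

At any profile with the properties in Lemma 4.1, put $\pi_i=\sum_lA_{li}p^l$. By (3), a deviation that gives agent $i$ the allocation $x_i'$ costs him
$$\pi_ix_i'+\text{const}+J_i.\tag{4}$$
Here $J_i$ is a sum of terms $(p_i'-p^l)^2$ and $(p_1'-p^l-s^-)^2+p_1'(s^+)^2Q$. So $J_i\ge0$, and $J_i=0$ without a deviation. If only the demand changes, by $\delta$, then $J_i=O(\delta^2)$.

**Lemma 4.2 (Existence).** *Every truthful profile is an NE.*

*Proof.* The point $x_i^\star$ maximizes $v_i(\xi)-\pi_i\xi$, and $J_i\ge0$ in (4). ∎

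**Lemma 4.3 (Stationarity).** *At a local equilibrium,*
$$(v_i'(x_i)-\pi_i)(\xi_i-x_i)\le0\qquad\forall\,\xi\in\mathcal C,\ \forall\, i,\tag{5}$$
*and $x=x^\star$.*

*Proof.* Suppose $v_i'(x_i)>\pi_i$ and $\xi_i>x_i$. Then the unit vector $e_i$ is not normal to $\mathcal C$ at $x$, so its projection $u$ onto the tangent cone is nonzero. Since $\mathcal C$ is polyhedral, the demand $x+\delta e_i$ yields the allocation $x+\delta u$ for small $\delta>0$. Moreover $u_i=\|u\|^2>0$. By (4), this deviation is profitable. The opposite signs are treated with $-e_i$.

Summing (5) over $i$ gives
$$\sum_iv_i'(x_i)(\xi_i-x_i)\le\sum_lp^l(A_l^\top\xi-c_l)\le0,$$
so $x$ is optimal. ∎

**Lemma 4.4 (Individual Rationality).** *At a local equilibrium, $v_i(x_i)-t_i\ge v_i(\omega_i)$.*

*Proof.* If $p^l>0$, the load on $l$ lies in $\bar F$, where $G_i\ge0$. Hence $t_i\le\pi_i(x_i-\omega_i)$. Concavity and (5) with $\xi=\omega$ give $v_i(\omega_i)\le v_i(x_i)+\pi_i(\omega_i-x_i)$. ∎

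**Theorem 4.5 (Full Implementation).** *With admissible polynomials on every constraint, the mechanism is regular. Every local equilibrium has feasible demand, honors $\omega$, and has $T^l=0$ for all $l$. At every feasible demand,*
$$T^l=p_1\Big(r-s+s^2Q-\sum_iG_i\Big).\tag{6}$$

*Proof.* Summing (3) gives (6). This vanishes when $p_1=0$ or $s=0$. Property (M2) is clear from (3), and the rest is Lemmas 4.1–4.4. ∎

## 5 Off-equilibrium Results

### 5.1 The reserve required for solvency

Consider now an arbitrary regular mechanism. Fix a constraint $l$, a price $p>0$, and a point $x^\star\in X$ at which $l$ is tight and all other constraints are slack. Let $m$ be the profile with demands $x^\star$, price $p$ on $l$, and zero prices elsewhere. For every $\gamma>0$, it is truthful for
$$v_j(\xi)=pA_{lj}\xi-\gamma(\xi-x_j^\star)^2,\qquad j\in\mathcal N.\tag{7}$$
Put $\hat t_i=t_i-pA_{li}x_i$.

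**Lemma 5.1 (Marginal Tax).** *Suppose that, near $m$, the allocation and taxes agree with $C^1$ functions on one of the closed sides $\{s\ge0\}$, $\{s\le0\}$. Then on that side $\partial\hat t_i/\partial z_i=0$ at $m$, for every $i\in\mathcal N^l$. The hypothesis always holds on $\{s\ge0\}$.*

*Proof.* The last statement follows from (M1) and (M2).

Under (7), agent $i$ has payoff $-\gamma(x_i-x_i^\star)^2-\hat t_i$. Letting $\gamma\to0$ in (M3) shows that $m_i$ minimizes $\hat t_i(\cdot,m_{-i})$. Let $\chi=\pm1$ be the direction in which $z_i$ enters the chosen side. Then $\chi\,\partial\hat t_i/\partial z_i\ge0$.

Suppose the inequality is strict. Fix $\gamma$ and add $\varepsilon\chi A_{li}\xi$ to $v_i(\xi)$, with $\varepsilon>0$. For a deviation of agent $i$, write $\delta=\chi(z_i'-z_i)$.

If $\delta\le0$, then $\chi A_{li}(x_i'-x_i^\star)\le0$ by (M1). The deviation therefore remains unprofitable.

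If $\delta>0$ and the deviation is small, change the prices first and the demand second. The first step does not lower $\hat t_i$. The second raises it by at least $a\delta$ and changes $A_{li}x_i$ by at most $b\delta$, for constants $a,b>0$. For $\varepsilon<a/b$ this deviation is also unprofitable.

So $m$ is a local equilibrium for the perturbed valuations. Their optimum depends continuously on $\varepsilon$, so it lies in $X$ for small $\varepsilon$. It differs from $x^\star$: since $N^l\ge2$, the perturbed gradient at $x^\star$ is not a multiple of $A_l$. This contradicts (M4). ∎

Define the rebate of agent $i$, in units of the resource, by
$$g_i(z)=z_i-A_{li}\omega_i-t_i^l(z;p,\dots,p)/p .$$

**Lemma 5.2 (Divergence Law).** *In a regular solvent mechanism,*
$$\sum_ig_i=r\quad\text{and}\quad\operatorname{div}g\le-1\qquad\text{on }F.$$
*If the mechanism is balanced, then $\operatorname{div}g=-1$. If it guarantees $\omega$, then $g\ge0$ on $F$.*

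*Proof.* On the feasible side, $\sum_ig_i=r-s-T^l/p$, which equals $r$ on $F$. Taxes on the other constraints vanish, so Lemma 5.1 gives $\partial_ig_i=0$ on $F$. By (1),
$$\operatorname{div}g=-\partial_n\sum_ig_i=-1+\partial_nT^l/p.$$
The account $T^l$ is zero on $F$ and nonnegative when $z_n$ is lowered. Hence $\partial_nT^l\le0$, with equality under balance. Finally, the guarantee applied to (7) gives $g_i\ge0$ as $\gamma\to0$. ∎

For example, the leading equilibrium rebate of SA is $g_i=(c-z_i)/(n-1)$, whose divergence is exactly $-1$. Walrasian taxes have constant $g$, so they are impossible.

**Lemma 5.3 (Three Agents).** *A regular solvent mechanism has $N^l\ge3$ on every constraint.*

*Proof.* Let $n=2$ and $z\in F$. At prices $(p,p)$ with $p>0$, (M3) gives $\partial t_i^l/\partial p_i=0$ for $i=1,2$. The account $T^l$ is minimal there, so $\partial T^l/\partial p_i=0$ as well. Thus all four price derivatives of $t_1^l,t_2^l$ vanish.

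It follows that $t_i^l(z;p,p)$ is constant in $p$, and by (M2) it is zero. Then $\operatorname{div}g=1$, contradicting Lemma 5.2. ∎

The converse of Lemma 5.2 rests on continuous max-flow min-cut duality (Strang, 1983). We prove the version we need.

**Lemma 5.4 (Polynomial Rebates).** *If $r>\rho$, there is a polynomial map $g:H\to\mathbb R^n$ with $\sum_ig_i=r$ and $\operatorname{div}g=-1$ on $H$, and $g\ge0$ on $\bar F$.*

*Proof.* Regard $H$ as a vector space with its origin in $F$, and let $h$ be the support function of $W$. For $u\in C_c^\infty(F)$, Sard's theorem and the coarea formula give
$$\int u\le\int_0^\infty|\{u\ge t\}|\,dt\le\rho\int_0^\infty\operatorname{Per}(\{u\ge t\})\,dt\le\rho\int h(-\nabla u).$$
By the Hahn–Banach theorem, the functional $-\nabla u\mapsto\int u$ extends to all integrable fields $\psi$ and remains bounded above by $\rho\int h(\psi)$. The extension is represented by a field $\zeta$ with values in $\rho W$ almost everywhere. It satisfies $\operatorname{div}\zeta=1$ in distributions on $F$.

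Choose $\mu>1$ with $\mu\rho<r$. The field $\mu\zeta(\cdot/\mu)$ has divergence $1$ on $\mu F\supset\bar F$. Mollifying it gives a smooth field near $\bar F$, with divergence $1$ and values in $\mu\rho W\subset\operatorname{int}(rW)$.

Approximate this field in $C^1(\bar F)$ by a polynomial field $\zeta_1$. Put $f=1-\operatorname{div}\zeta_1$ and
$$\zeta_2(z)=\zeta_1(z)+z\int_0^1t^{n-2}f(tz)\,dt .$$
The added term has divergence $f$ and is small on $\bar F$. For a close enough approximation, $\operatorname{div}\zeta_2\equiv1$ and $\zeta_2(\bar F)\subset rW$. Take $g=\frac rn\mathbf 1-\zeta_2$. ∎

**Theorem 5.5 (Cheeger Criterion).** *Assume (A1)–(A3) and let $\omega\in\mathcal C$.*

*(a) If a regular solvent mechanism guarantees $\omega$, then $N^l\ge3$ and $r_l\ge\rho_l$ for all $l$.*

*(b) If $N^l\ge3$ and $r_l>\rho_l$ for all $l$, then such a mechanism exists. Its taxes are polynomial at feasible demands, and all its equilibria balance the budget and honor $\omega$.*

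*Proof.* (a) The first claim is Lemma 5.3. For $S\subset F$, Lemma 5.2 and the divergence theorem give
$$|S|\le-\int_S\operatorname{div}g=\int_{\partial S}\sum_ig_i\,(-\nu_i)\le r\operatorname{Per}(S).$$

(b) Take $g$ from Lemma 5.4 and set $G_i(z)=g_i(z+se_i)$. The point $z+se_i$ lies in $H$ and does not depend on $z_i$. Write it as $(z+se_n)+s(e_i-e_n)$ and expand in the second term. By (1),
$$\sum_iG_i=r-s+s^2q(z)$$
for a polynomial $q$. Choose a constant $Q>\max(0,\sup_Zq)$. These polynomials are admissible, and (6) gives $T^l=p_1s^2(Q-q)\ge0$. Theorem 4.5 completes the proof. ∎

Since $\rho_l>0$, a regular solvent mechanism can never guarantee entitlements that exhaust a constraint. In particular, it cannot be individually rational when some $c_l=0$. So the off-equilibrium result of SA does not extend, within this class, to arbitrary coefficients of mixed sign.

**Example (three users of a link).** Here $\rho=c/3$. A regular solvent mechanism can promise the users any total below two thirds of the link, and no total above it.

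To see this, note that in the plane it suffices to consider connected $S$. Passing to the convex hull does not increase $\operatorname{Per}$, so take $S$ convex. Let $b_i=\max_Sz_i\le c$ and $K=\{z\in H:z_i\le b_i\ \forall i\}$. This is a translate of $aW$ with $a=\sum_ib_i-c$.

The planar mixed volume $V(S,W)$ depends only on the $b_i$, so $\operatorname{Per}(S)=\operatorname{Per}(K)$. The three corners $K\cap\{z_i<0\}$ are disjoint and miss $S$. By (2) and convexity,
$$\frac{|S|}{\operatorname{Per}(S)}\le\frac{a^2-\sum_i\big((a-b_i)^+\big)^2}{2a}\le\frac{a^2-\frac13\big((2a-c)^+\big)^2}{2a}\le\frac c3 .$$
The hexagon $\{0\le z_i\le2c/3\}\subset\bar F$ attains equality.

### 5.2 Strong budget balance and the size of the reserve

We next bound $\rho$ from below, and then construct balanced mechanisms that asymptotically meet the bound.

**Lemma 5.6 (Lower Bound).** *Let $n\ge3$, $\kappa=\log(n\log n)$ and $b=\kappa\sigma/(n\kappa-n+1)$, so that $b=(1+o(1))\sigma/n$. If $\bar F$ contains $S=\{z\in H:0\le z_i-\alpha_i\le b\ \forall i\}$, then*
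$$\rho\ge\Big(1-\frac1{\log n}\Big)\frac{\sigma}{n\log(n\log n)} .$$

*Proof.* The set $K=\{z\in H:z_i-\alpha_i\le b\ \forall i\}$ is a translate of $aW$, where $a=nb-\sigma=(n-1)b/\kappa$. The fraction of $K$ on which $z_i<\alpha_i$ is
$$\big((1-b/a)^+\big)^{n-1}\le e^{-\kappa}.$$
Thus $|S|\ge(1-1/\log n)|K|$. Since $\operatorname{Per}(S)\le\operatorname{Per}(K)$, (2) gives
$$\frac{|S|}{\operatorname{Per}(S)}\ge\Big(1-\frac1{\log n}\Big)\frac b\kappa .$$
Finally $b\ge\sigma/n$, and slightly shrunken copies of $S$ lie in $F$. ∎

By (6), exact balance follows if $\sum_iG_i=r-s+s^2Q$ with $Q>0$. A power of the total load has this shape. If its degree is less than $n$, every monomial omits some agent and can be paid to him. This device is standard (Moulin, 2010; SA).

We go up to degree about $n\log n$. The monomials that omit nobody correspond to complete coupon collections. Their total weight is still small enough to be corrected.

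**Lemma 5.7 (Coupon Collector Rebates).** *There are numbers $\beta_n\ge n-1$, for $n\ge3$, with $\beta_n\sim n\log n$ and the following property. If $r\ge\sigma/\beta_n$, there are admissible polynomials with*
$$\sum_iG_i=r-s+s^2Q.\tag{8}$$

*Proof.* Translate and scale the loads so that $\alpha=0$ and $\sigma=1$. We work on $\Sigma=\{z\ge0:\sum_iz_i\le1\}$, which contains $\bar F$ and $Z\cap\{s>0\}$. It suffices to treat $r=1/\beta_n$, since any excess can be added to $G_1$.

For $k\ge2$, expand
$$(1-s)^k=\Big(\sum_iz_i\Big)^k=\sum_iB_i+E .$$
Here $B_i$ collects the monomials whose first missing variable is $z_i$, and $E$ collects those containing every variable. All coefficients are nonnegative. Also
$$(1-s)^k=1-ks+s^2q_k(s),\qquad q_k(s)=\sum_{0\le j<j'<k}(1-s)^j\ge1\quad\text{on }[0,1].$$

For $k=n-1$ we have $E=0$. Then $G_i=B_i/k$ and $Q=q_k/k$ satisfy (8) with $r=1/(n-1)$.

For large $n$, take $k=\lfloor n\log(n/(4\log n))\rfloor$.

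*Step 1: $E$ is small.* The polynomial $E/k!$ is the coefficient of $t^k$ in $\prod_i(e^{tz_i}-1)$. Set $t=k$. On $\Sigma$, Stirling's bound and Jensen's inequality give
$$E\le\frac{k!\,e^k}{k^k}\prod_i(1-e^{-kz_i})\le e\sqrt k\,\exp(-ne^{-k/n})\le e\sqrt k\,n^{-4}=:\varepsilon .$$
Since $E$ is homogeneous with nonnegative coefficients, on $\Sigma$ we also have
$$0\le\frac{\partial_1^a\partial_2^bE(z)}{a!\,b!\,k^{a+b}}\le E\Big(z+\frac{e_1+e_2}k\Big)\le e^2\varepsilon .$$
So all derivatives of $E$ in $z_1,z_2$ of order at most three are $O(k^3\varepsilon)$, which tends to zero.

*Step 2: removing $E$ to second order.* Define
$$R(z)=\int_0^{z_1}(\partial_1E)(t,\,z_1+z_2-t,\,z_3,\dots,z_n)\,dt,$$
so that $(\partial_1-\partial_2)R=\partial_1E$. Put
$$C_1(z)=(E-R)(z+se_1),\qquad C_2(z)=R(z+se_2).$$
The polynomial $C_i$ does not depend on $z_i$.

For fixed $z$, the function
$$\theta\mapsto(E-R)(z+\theta e_1)+R(z+\theta e_2)-E(z)$$
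vanishes at $0$ together with its derivative. Hence $C_1+C_2-E=s^2q$ for a polynomial $q$. For $z\in\Sigma$ and $0\le\theta\le s$, all points involved lie in $\Sigma$. Step 1 and Taylor's theorem therefore give $|C_1|,|C_2|,|q|\le\eta$ on $\Sigma$, for a constant $\eta=O(k^3\varepsilon)$.

*Step 3: the rebates.* Set
$$G_i=\frac{B_i+C_i+\eta}k\quad(i=1,2),\qquad G_i=\frac{B_i}k\quad(i\ge3),\qquad Q=\frac{q_k+q}k .$$
On $\Sigma$ we have $G_i\ge0$, and $Q>0$ once $\eta<1$. Identity (8) holds with $r=(1+2\eta)/k$.

Let $\beta_n=\max\{n-1,\,k/(1+2\eta)\}$ for large $n$, and $\beta_n=n-1$ otherwise. ∎

**Theorem 5.8 (Strong Budget Balance).** *Assume (A1)–(A3).*

*(a) If $N^l\ge3$ and $r_l\ge\sigma_l/\beta_{N^l}$ for all $l$, then a regular balanced mechanism guarantees $\omega$.*

*(b) If all $A_{li}\ge0$, then a regular, balanced, individually rational mechanism exists if and only if $N^l\ge3$ for all $l$.*

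*(c) In the problems of Section 2.1, the infimum of the attainable reserves is*
$$(1+o(1))\frac{c}{n\log n}\ \text{ for the shared link},\qquad \frac{1+o(1)}{2\log n}\ \text{ for the market}.$$
*This holds both for regular solvent mechanisms and for regular balanced mechanisms.*

*Proof.* Part (a) follows from Lemma 5.7 and Theorem 4.5.

In (b), $\omega=0$ gives $r_l=c_l\ge\sigma_l$, so (a) applies. Necessity is Lemma 5.3.

In (c), the upper bounds follow from (a), and the lower bounds from Theorem 5.5(a) and Lemma 5.6. For the link, $\sigma=c$ and $\bar F=c\Delta$. For the market, $r=c$ and $\sigma=n/2+c$, and it suffices to consider $c\le1$. Then $b\to1/2$, while each load ranges over an interval of length one. So Lemma 5.6 applies for large $n$. ∎

### 5.3 Infeasible demand

SA balance the budget only when demand is feasible. The divergence law shows what happens on the other side of a constraint.

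**Theorem 5.9 (Deficit under Excess Demand).** *Take a regular solvent mechanism and a profile $m$ as in Section 5.1. Suppose that, near $m$, the allocation and taxes also agree with $C^1$ functions on $\{s\le0\}$. If one agent raises his load on $l$ by $\delta>0$, then*
$$\sum_{i\in\mathcal N^l}t_i\le-p\,\delta+o(\delta).$$
*In particular, if $l$ involves every agent, the mechanism runs a deficit for small $\delta$.*

*Proof.* Label the deviating agent $n$. Fix all prices and the demands of agents outside $\mathcal N^l$. On $\{s\le0\}$ put $\hat g_i=-\hat t_i/p-A_{li}\omega_i$. This agrees with $g_i$ on $H$ near $m$, and $\partial_i\hat g_i=0$ at $m$ by Lemma 5.1. By (1) and Lemma 5.2,
$$\partial_n\sum_i\hat t_i=p\operatorname{div}g\le-p .$$
Feasibility of the allocation gives $\sum_it_i\le\sum_i\hat t_i+pc$. The right side is zero at $m$, and the claim follows. ∎

## 6 Generalizations

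The first generalization concerns (M4), which the necessity proofs use only in Lemma 5.1. It can be replaced by ordinary full implementation under two conditions. The allocation must be bounded, and a truthful message must beat all deviations outside any given neighborhood by a positive margin. For small $\varepsilon$, the local equilibrium constructed in that proof is then an NE.

The second is to pool the accounts, requiring only that each total tax $t_i$ be $C^1$ at feasible demands and that the total budget be solvent. For a constraint involving every agent, Lemmas 5.1 and 5.2 hold with $t_i$ in place of $t_i^l$. So $r_l\ge\rho_l$ remains necessary.

Any other constraint with $N^l\ge3$ then needs no reserve. Take $G_i=r/n$ and $Q=1$, and charge $p_1(s-s^2)$ to an agent outside $\mathcal N^l$. This cancels (6), does not depend on his message, and vanishes at equilibrium. He acts as a budget breaker in the sense of Holmström (1982).

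The lower bounds do not apply to mechanisms that scale feasible demands up to capacity, as in Sinha and Anastasopoulos (2014), or that ask agents to report one another's demands.

Two questions remain open. We have not settled the case $r_l=\rho_l$. We also do not know whether every $r_l>\rho_l$ permits exact balance as well as solvency. Theorem 5.8 shows only that the two thresholds agree asymptotically for the link and the market.
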